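# A Subexponential Diameter Bound for Dictionary Pivots in Second-order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend Muramatsu's dictionary from a class of problems with one second-order cone to general Second-Order Cone Programming (SOCP). In this dictionary, the vector parts of the cone variables may be displaced to arbitrary values. A pivot either moves them along a segment under a fixed basis, or changes the basis while they stay fixed. We prove that any two basic solutions are joined by at most $\exp(O(\sqrt n\log^3 n))$ pivots, where $n$ is the number of nonnegative variables plus the number of cones. The bound needs no nondegeneracy assumption, and depends neither on the dimensions of the cones nor on the data. It shows that a short sequence of pivots exists, and does not give a pivot rule. The main tool is a covering theorem for linear systems with a moving right-hand side. It also shows that, for a system in $n$ nonnegative variables, the convex hull of any $k+1$ feasible right-hand sides is covered by $\exp(O(k\sqrt n\log^3 n))$ feasible bases.

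**Key words:** Second-order Cone Programming, Pivot, Diameter, Parametric Linear Programming

## 1. Introduction

SOCP problems are usually solved by interior-point methods. When many related problems have to be solved, one would also like to have a counterpart of the simplex method for linear programming (LP). Muramatsu [15] defined a dictionary and a pivot for problems with one cone whose leading variable $u_0$ is absent from the equality constraints. He proved a convergence theorem under a nondegeneracy assumption, and left degeneracy and wider problem classes for further study. Other simplex-type methods, with different notions of a basis, are due to Pataki [20] and to Hayashi, Okuno and Ito [6].

No pivot rule can be fast unless short sequences of pivots exist. In LP, this is the question of the diameter of polyhedra. Kalai [9] gave a subexponential bound, and Kalai and Kleitman [10] a quasi-polynomial one; see Todd [24] and Liu, Ge and Ye [13] for refinements. A polynomial bound is known for the more permissive circuit walks (Natura [18]).

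For Muramatsu's class, the question reduces to the polyhedral one. The reduction fails once the leading variables enter the constraints. The argument of Kalai and Kleitman needs the points at which a given constraint is tight to form a connected set. For a cone constraint, this set can be disconnected.

Following the optimal bases of a parametric problem does not help either. There are finitely many transitions along such a path (Mohammad-Nezhad and Terlaky [14]), but already in LP there can be exponentially many (Murty [17]; see also [4, 19]). Moreover, in convex maximization, a single nonlinear variable can make every pivot rule exponential (Bach, Disser, Huiberts and Mosis [1]). For general SOCP, we know of no earlier bound better than the exponential one obtained by counting bases.

In this paper, we prove a subexponential bound for all SOCP problems. As in [15], the vector parts of the cone variables may stay at arbitrary values in a basic solution. Let $n$ be the number of nonnegative variables plus the number of cones. We show that any two basic solutions are joined by $\exp(O(\sqrt n\log^3 n))$ pivots. The construction uses both endpoints, so this is a diameter bound and not an algorithm. The objective value can be made monotone if one more variable is allowed to be positive.

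The idea is as follows. We start from the segment between the two solutions, and push it to the boundary in rounds. An ordinary min-ratio test removes one degree of freedom, and multiplies the number of pieces of the curve by a polynomial. Repeating it gives an exponential bound. We show that many min-ratio tests can be done at once for the same polynomial factor, however degenerate the problem is. About $\sqrt n$ rounds then suffice.

Several ingredients have precedents. Almost cubical sections such as the one in Section 5 come from the local theory of Banach spaces (Figiel and Johnson [5]). Ties are separated by a random shift, as in smoothed analysis [23], although we never perturb the data. Lemma 4 is in the spirit of the crossover analysis of Vavasis and Ye [25]. Lemma 8 is an instance of the Wronskian method for counting zeros [12, 22]. The balance which produces $\sqrt n$ has parallels in Kalai [9] and in Karp, Upfal and Wigderson [11].

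The paper proceeds as follows. Section 2 defines the dictionary and states the main theorem. Section 3 states the covering theorem, which is proved in Sections 4 to 6. Section 7 derives the main theorem from it, and Section 8 lists what remains open.

We consider an SOCP problem having $q$ cones of arbitrary dimensions:

$$\langle P\rangle\ \begin{cases}\text{minimize} & c^Tx+\sum_{j=1}^q\,(c_{j0}u_{j0}+c_j^Tu_j)\\[2pt] \text{subject to} & Ax+\sum_{j=1}^q\,(u_{j0}\,p_j+R_ju_j)=b\\[2pt] & x\ge0,\quad u_{j0}\ge\|u_j\|\quad(j=1,\dots,q),\end{cases}$$

where $p_j$ and $b$ are vectors, and $A$ and $R_j$ are matrices. We let $n$ be the dimension of $x$ plus $q$, and assume $n\ge2$. The class of [15] is the case $q=1$, $p_1=0$, $c_{10}=1$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the maximum norm and its operator norm. Subscripted index sets denote submatrices. The *nullity* of a set $S$ of columns of $M$ is $|S|-\operatorname{rank}M_S$. Signs take values in $\{-,0,+\}$. Logarithms are natural unless a base is shown, and all constants in $O(\cdot)$ are absolute.

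## 2. The Dictionary

Put $\sigma_j=u_{j0}-\|u_j\|$, $w=(x,\sigma)\in\mathbb R^n$ and $u=(u_1,\dots,u_q)$. The constraints of $\langle P\rangle$ become

$$Mw=h(u),\qquad w\ge0,\tag{1}$$

where

$$M=[A\ \ p_1\ \cdots\ p_q],\qquad h(u)=b-\sum_{j=1}^q\big(\|u_j\|\,p_j+R_ju_j\big).$$

For fixed $u$, (1) defines a polyhedron $F(u)$. A feasible solution $(w,u)$ is *basic* if the support of $w$ has nullity zero, that is, if $w$ is a vertex of $F(u)$. Expressing the basic components of $w$ by the other components and by $u$ gives a *dictionary*.

For the class of [15], these are exactly the feasible basic solutions defined there. In the language of Murtagh and Saunders [16], only the nonlinear variables $u$ may be superbasic. Every extreme point of the feasible region is basic. If $\langle P\rangle$ has an optimal solution, then it has a basic one, because we may fix $u$ and take an optimal vertex of $F(u)$.

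A *pivot* is a move of one of the following two types.

- **Displacement.** The vector $u$ moves along a segment, while $w$ stays feasible and is supported on a fixed set of linearly independent columns.
- **Exchange.** The vector $u$ stays fixed, and $w$ moves along an edge of $F(u)$.

Counting the degenerate basis changes between two pivots would only multiply our bounds by $O(n)$.

Let $\bar c=(c,c_{10},\dots,c_{q0})$. The objective value is

$$\theta=\bar c^Tw+\sum_{j=1}^q(c_{j0}\|u_j\|+c_j^Tu_j).$$

If we append this equation to (1) and regard $\theta$ as one more component of $u$, we obtain the *augmented dictionary*. Its pivots are defined in the same way. Since it has one more row, it admits at most one more positive component of $w$.

**Theorem 1.** *Let two basic solutions of $\langle P\rangle$ be given.*

1. *They are joined by at most $\exp(O(\sqrt n\log^3n))$ pivots.*
2. *If only $q'$ of the vectors $p_j$ are nonzero, they are also joined by at most $n^{O(q'+\log n)}$ pivots.*
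3. *They are joined by at most $\exp(O(\sqrt n\log^3n))$ pivots of the augmented dictionary along which the objective value is monotone.*

The second statement is an easy consequence of [10], and contains the class of [15]. To see why that argument does not give the first statement, consider the constraints $u_{10}=u_{20}$ and $u_2=1$ with scalar $u_1,u_2$. Here $\sigma_1$ can vanish if and only if $|u_1|\ge1$, so the set where it vanishes is disconnected.

## 3. The Covering Problem

Let $\mathcal L$ be a linear space of real functions on a parameter set $Y$. We consider two cases.

**Case (I)** $Y$ is a compact interval, and $\mathcal L$ is *$Z$-tame* for some $Z\ge1$. This means that its members are continuous on $Y$ and continuously differentiable in its interior. It also means that, for all $f,g\in\mathcal L$, each of $f$ and $f'g-fg'$ either vanishes identically in the interior or has at most $Z$ zeros there.

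**Case (II)** $Y\subseteq\mathbb R^k$, and $\mathcal L$ consists of the polynomials of degree at most $D$, where $k,D\ge1$.

**Theorem 2.** *Let $M$ be a real matrix with $n\ge 2$ columns, and let $w\in\mathcal L^n$ be nonnegative on $Y$. Let $d$ be the nullity of the set of indices $e$ with $w_e\not\equiv0$, and put $\omega=\min\{d,\sqrt n\log^2n\}$. Then $Y$ can be divided into at most*

- *$(nZ)^{O(\omega)}$ closed intervals in Case (I),*
- *$(nD)^{O(k\omega)}$ subsets in Case (II),*

*with the following property. For each piece there is $\tilde w\in\mathcal L^n$, supported on linearly independent columns, such that $\tilde w\ge0$ and $M\tilde w=Mw$ on the piece.*

Applying Case (II) to $w(y)=\sum_i y_iw^i$ on a simplex, we obtain the following.

**Corollary 3.** *Let $k\ge1$, and suppose that $Mw=h^i$ has a nonnegative solution $w^i$ for $i=0,\dots,k$. Then there is a family of $\exp(O(k\sqrt n\log^3n))$ bases which contains a feasible basis for every right-hand side in the convex hull of $h^0,\dots,h^k$.*

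For $k=1$, the bound of [10] is better. For $k\ge2$, we know of no earlier subexponential bound.

In Theorem 2, it is not enough that every right-hand side on the curve is feasible. A regular $2^k$-gon is a projection of a polyhedron with $O(k)$ inequalities (Ben-Tal and Nemirovski [2]). Hence there are a matrix $M$ with $n=O(k)$ columns and an affine map $h$ such that $h(y)$ is feasible exactly on this polygon. A basis is feasible on a convex subset with at most $n$ edges. Such a subset contains at most $2n$ of the $2^k$ points where the inscribed circle touches the polygon. So the circle needs $2^k/(2n)$ bases.

In the proof of Theorem 2, we repeatedly divide $Y$ so that finitely many functions have constant signs on each piece. In Case (I), $s$ members of $\mathcal L$ give at most $sZ+1$ open intervals, after finitely many points are deleted. In Case (II), $s$ polynomials of degree at most $\Delta$ have $(O(s\Delta))^k$ sign patterns [21].

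In particular, we may assume that the support of $w$ is constant on the current piece. We delete the other columns. Thus, in Sections 4 and 6, $w$ is positive on the piece, $M$ has at most $n$ columns, and $V=\ker M$ has dimension $d\ge1$.

## 4. The Scaled Tableau

A *nonbasis* is a set $N$ of $d$ indices such that $v\mapsto v_N$ is a bijection from $V$ to $\mathbb R^N$. Its *tableau* $T$ is defined by $v_e=\sum_{i\in N}T_{ei}v_i$ for $v\in V$. Its *scaled tableau* is

$$\alpha_{ei}(t)=T_{ei}\,w_i(t)/w_e(t).$$

The rows of $\alpha(t)$ indexed by $N$ form the identity matrix. Its columns span $U(t)=\operatorname{diag}(w(t))^{-1}V$.

Let $Q$ be a matrix whose columns form a basis of $U(t)$. We call $N$ *maximal at $t$* if it maximizes the absolute determinant of the rows of $Q$ indexed by $N$. By Cramer's rule, $|\alpha_{ei}(t)|\le1$ for such $N$.

**Lemma 4.** *The current piece can be divided into $O(n^6Z)$ open intervals in Case (I), after finitely many points are deleted, and into $(nD)^{O(k)}$ subsets in Case (II), so that each part has a nonbasis with $|\alpha_{ei}(t)|\le2$ for all $e,i$ and all $t$ in that part.*

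Proof: Let $\Pi(t)$ be the orthogonal projector onto $U(t)$.

**Case (I)** Put $\mu_e=-w_e'/w_e$. After cutting at $O(n^2Z)$ points, we may renumber the indices so that $\mu_1\ge\mu_2\ge\cdots$ on the interval. With $\Lambda=\operatorname{diag}(\mu)$, we have

$$\Pi'=(I-\Pi)\Lambda\Pi+\Pi\Lambda(I-\Pi).$$

Hence $\Pi_{aa}'=2\sum_b\Pi_{ab}^2(\mu_a-\mu_b)$. The function $\Phi=\sum_l\sum_{a\le l}\Pi_{aa}$ takes values in $[0,n^2]$, and

$$\Phi'\ \ge\ 2\sum_l(\mu_l-\mu_{l+1})\,\beta_l\ \ge\ 0,\qquad\text{where}\quad\beta_l=\sum_{a\le l<b}\Pi_{ab}^2.\tag{2}$$

Start at an interior point with a maximal nonbasis. Keep it, moving to the right, until some $|\alpha_{ei}|$ reaches 2. Then take a new maximal nonbasis and repeat.

Consider the final stretch of one such phase, on which $|\alpha_{ei}|$ goes from 1 to 2 and stays in $[1,2]$. The integral of $\mu_e-\mu_i$ over this stretch is $\log2$. In particular, $e<i$.

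Fix $l$ with $e\le l<i$, and let $P$ be the projector onto the first $l$ coordinates. Let $z$ be column $i$ of $\alpha$. Then $\|z\|\le2\sqrt n$, $(Pz)_N=0$ and $|(Pz)_e|\ge1$. The linear function $y_e-\sum_{j\in N}\alpha_{ej}y_j$ vanishes on $U$, and has norm at most $3\sqrt n$. Therefore

$$\frac1{3\sqrt n}\le\operatorname{dist}(Pz,U)=\|(I-\Pi)P\Pi z\|\le2\sqrt n\,\|(I-\Pi)P\Pi\|_F=2\sqrt{n\beta_l}.$$

Thus $\beta_l\ge1/(36n^2)$. By (2), $\Phi$ grows by at least $\log2/(18n^2)$ in each completed phase. Hence there are $O(n^4)$ phases. The same argument applies to the left of the starting point.

**Case (II)** The entries of $\Pi$ are quotients of polynomials of degree at most $2n^2D$, with a positive denominator. So we can divide the piece into $(nD)^{O(k)}$ subsets on which every entry varies by at most $1/(4n^4)$.

Take $t_0$ in such a subset, and let $N$ be maximal at $t_0$. We have $\Pi_{NN}=(\alpha^T\alpha)^{-1}$ and $\Pi_{\cdot N}=\alpha\Pi_{NN}$. Put $\Delta=\Pi(t)-\Pi(t_0)$. Since $\|\alpha(t_0)\|\le n$ and $\|\Delta\|\le1/(4n^3)$, we get $\|\Pi_{NN}(t)^{-1}\|\le2n^2$. Consequently,

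$$\|\alpha(t)-\alpha(t_0)\|=\big\|(\Delta_{\cdot N}-\alpha(t_0)\Delta_{NN})\,\Pi_{NN}(t)^{-1}\big\|\le\frac{(1+n)\,2n^2}{4n^3}\le1.\qquad\square$$

## 5. A Stable Face

This section involves no parameter. Let $a_e\in\mathbb R^d$ be at most $n$ vectors which span $\mathbb R^d$, and put $\ell_e(y)=1+a_e^Ty$. For a vector $y$ and an affine function $\varphi$, we define

$$\|y\|_a=\max_e|a_e^Ty|,\qquad\|\varphi\|_a=\max\{\,|\varphi(y)|\ :\ \|y\|_a\le1\,\}.$$

We also put

$$\eta=\frac1{200\log n},\qquad K=\left\lfloor\min\Big\{\frac{\sqrt d}{100},\ \frac{\eta^4d^2}{4n}\Big\}\right\rfloor.\tag{3}$$

The next lemma finds a point of the polyhedron $\{y:\ell_e(y)\ge0\text{ for all }e\}$ at which many constraints are tight. At this point, a constraint is nearly tight only if it is nearly a multiple of a *single* tight constraint.

**Lemma 5.** *If $K\ge1$, then there are a point $y^*$ and an index set $E$ with $|E|\ge K/2$ such that the following hold.*

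1. *$\|y^*\|_a\le2$, and $\ell_e(y^*)=0$ for $e\in E$.*
2. *For every $r\in\mathbb R^E$, there is $v$ with $a_e^Tv=r_e$ for $e\in E$ and $\|v\|_a\le6\|r\|_\infty$.*
3. *For every index $f$, either $\ell_f(y^*)\ge1/4$, or there are $e\in E$ and $\kappa\in\mathbb R$ with*
$$\|\ell_f-\kappa\ell_e\|_a\le200n^5\,\ell_f(y^*).$$

Proof: **Step 1: John's position.** The statement is invariant under a linear change of $y$. By John's theorem [7], applied to the points $\pm a_e$, we may assume that $\|a_e\|\le1$ for all $e$ and that

$$\sum_i\lambda_ia_ia_i^T=I,$$

where $\lambda_i\ge0$, and $\lambda_i=0$ unless $\|a_i\|=1$. Then $\sum_i\lambda_i=d$ and $\|y\|\le\sqrt d\,\|y\|_a$. If $i$ is drawn with probability $\lambda_i/d$, and $P_S$ projects onto a subspace $S$, then

$$\mathbb E\,\|P_Sa_i\|^2=\dim S/d.\tag{4}$$

For $i$ with $\|a_i\|=1$, define

$$C_i=\{e:|a_e^Ta_i|\ge\eta\},\qquad D_i=\{e:a_e^Ta_i\ge1/4\},\qquad S_i=\operatorname{span}\{a_e:e\in C_i\}.$$

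Then $i\in D_i\subseteq C_i$. For $e,f\in D_i$, put

$$\varphi_{ief}=\frac{\ell_f}{a_f^Ta_i}-\frac{\ell_e}{a_e^Ta_i}.$$

Its gradient $g_{ief}$ lies in $S_i$ and is orthogonal to $a_i$.

**Step 2: Choosing directions.** Draw $i_1,\dots,i_K$ independently from the above distribution. An ordered pair $(k,l)$ with $k\ne l$ is a *conflict* if $\|P_{S_{i_k}}a_{i_l}\|\ge\eta$.

By (4) and Markov's inequality, $\mathbb E|C_i|\le n/(d\eta^2)$. Using (4) again, a given pair is a conflict with probability at most $n/(d^2\eta^4)$. By (3), the expected number of conflicts is at most $K/4$. Hence, with probability at least $1/2$, there are at most $K/2$ conflicts.

Let $z$ be one of the vectors $a_e$, or one of the unit vectors $g_{ief}/\|g_{ief}\|$ with $g_{ief}\neq 0$. There are at most $2n^3$ such vectors. Let $X_k=|z^Ta_{i_k}|$ if this number is less than $\eta$, and $X_k=0$ otherwise. Then $\mathbb EX_k\le1/\sqrt d$, and so

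$$\mathbb E\,e^{X_k/\eta}\le\exp\big(2/(\eta\sqrt d)\big).$$

Since $K\le\sqrt d/100$, we get

$$\Pr\Big[\sum_kX_k>\frac1{20}\Big]\le\exp\Big(-\frac3{100\eta}\Big)=n^{-6}.$$

The probability that this happens for some $z$ is at most $1/4$.

We fix a sample which has at most $K/2$ conflicts and for which all these sums are at most $1/20$. Delete one member of each conflict. Equal indices are in conflict, so a set $I$ of at least $K/2$ distinct indices remains.

For distinct $i,j\in I$, we have $|z^Ta_j|<\eta$ whenever $z\in S_i$ and $\|z\|\le1$. Thus the sets $C_i$ $(i\in I)$ are disjoint, and

$$\sum_{j\in I,\ e\notin C_j}|a_e^Ta_j|\le\frac1{20}\quad\text{for all }e,\tag{5}$$

$$\sum_{j\in I}|g_{ief}^Ta_j|\le\frac{\|g_{ief}\|}{20}\quad\text{for }i\in I,\ e,f\in D_i.\tag{6}$$

**Step 3: Simultaneous min-ratio tests.** For $\|\xi\|\le1/20$ and $\tau\in[0,2]^I$, define

$$G_i(\tau)=\min_{e\in D_i}\ \frac{1+a_e^T\xi-\sum_{j\ne i}\tau_j\,a_e^Ta_j}{a_e^Ta_i}\qquad(i\in I).$$

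By (5), each numerator lies in $[17/20,23/20]$. The denominators lie in $[1/4,1]$, and the one for $e=i$ equals 1. Hence $G_i(\tau)\in[17/20,23/20]$.

In the maximum norm, $G$ is Lipschitz in $\tau$ with constant $1/5$. Each $G_i$ is Lipschitz in $\xi$ with constant 4. So $G$ has a unique fixed point $\tau(\xi)$, and

$$\|\tau(\xi)-\tau(\xi')\|_\infty\le5\|\xi-\xi'\|.\tag{7}$$

Put $y(\xi)=\xi-\sum_{j\in I}\tau_j(\xi)a_j$. By (5), $\|y(\xi)\|_a\le2$. For each $i\in I$, we have $\ell_f(y(\xi))\ge0$ for all $f\in D_i$, with equality for at least one of them. If $f$ lies in no $D_i$ with $i\in I$, then (5) gives

$$\ell_f(y(\xi))\ge1-\frac12-\frac3{20}>\frac14.$$

**Step 4: Separating the ties.** Let $i\in I$ and $e,f\in D_i$, and suppose that $g=g_{ief}\ne0$. Move $\xi$ at unit speed in the direction of $g$. By (6) and (7), $\varphi_{ief}(y(\xi))$ increases at a rate of at least $\frac34\|g\|$.

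Put $\delta=1/(60n^4)$. The set of $\xi$ with $|\varphi_{ief}(y(\xi))|<\delta\|g\|$ meets each chord parallel to $g$ in length at most $8\delta/3$. The ratio of the volumes of the unit balls in $\mathbb R^{d-1}$ and $\mathbb R^d$ is at most $d/2$. So this set occupies a fraction at most $27d\delta$ of the ball $\|\xi\|\le1/20$. There are at most $n^3$ triples $(i,e,f)$, and hence some $\xi$ avoids all these sets.

Fix such a $\xi$, and put $y^*=y(\xi)$. For each $i\in I$, choose $e(i)\in D_i$ with $\ell_{e(i)}(y^*)=0$. Let $E=\{e(i):i\in I\}$. The first statement is now clear.

The matrix $(a_{e(i)}^Ta_j)_{i,j\in I}$ has diagonal entries at least $1/4$, and off-diagonal absolute row sums at most $1/20$. So its inverse has $\infty$-norm at most 5. Taking $v$ to be a combination of the $a_j$ and using (5), we obtain the second statement.

For the third, it remains to consider $f\in D_i$ with $i\in I$. Put $e=e(i)$, $\varphi=\varphi_{ief}$ and $g=g_{ief}$. Since $\varphi(y^*)\ge0$, our choice of $\xi$ gives $\varphi(y^*)\ge\delta\|g\|$. If $\|y\|_a\le1$, then $\|y-y^*\|\le3\sqrt d$. Therefore

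$$\|\varphi\|_a\le\varphi(y^*)+3\sqrt d\,\|g\|\le200n^5\varphi(y^*).$$

Multiplying by $a_f^Ta_i$ completes the proof. □

## 6. The Reduction Step

We now show that a face found at one parameter value persists on a whole piece.

Fix a nonbasis $N$. For $y\in\mathbb R^N$, let $v\in V$ be given by $v_i=w_i(t)y_i$ for $i\in N$. Component $e$ of $w(t)+v$ is then

$$\rho_e^t(y)=w_e(t)+\sum_{i\in N}T_{ei}\,w_i(t)\,y_i=w_e(t)\,\big(1+\alpha_e(t)^Ty\big),$$

where $\alpha_e(t)$ is row $e$ of the scaled tableau, written as a column. Whenever $k\in N$ and $T_{ek}\ne0$, we also put

$$\chi_{efk}^t=\rho_f^t-(T_{fk}/T_{ek})\,\rho_e^t.$$

These are affine functions of $y$ whose coefficients lie in $\mathcal L$. We denote by $|\varphi|$ the largest absolute value of a coefficient of an affine function $\varphi$, including its constant term.

Let $\epsilon=1/(2\cdot10^5n^{10})$. The *test functions* of $N$ are the functions $f_1-\lambda f_2$, where $f_1,f_2$ are two coefficients of the same $\rho_e$ or of the same $\chi_{efk}$, and $\lambda\in[-2,2]$ is a multiple of $\epsilon$. They belong to $\mathcal L$, and there are $O(n^{15})$ of them.

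**Lemma 6.** *Suppose that, on a set $Y'$, the vector $w$ is positive, all $|\alpha_{ei}|\le2$, and all test functions have constant signs. If $K\ge1$ in (3), then there is $\tilde w\in\mathcal L^n$ with $M\tilde w=Mw$, which is nonnegative on $Y'$ and is supported on a set of nullity at most $d-K/2$.*

Proof: The constant signs have two consequences on $Y'$. First, each $\alpha_{ei}$ varies by at most $\epsilon$. Second, consider any $\chi=\chi_{efk}$. It is either zero throughout $Y'$ or nowhere zero. In the latter case, one fixed coefficient has the largest absolute value and a constant sign. So each coefficient of $\chi^t/|\chi^t|$ varies by at most $\epsilon$.

Fix $t_0\in Y'$, and apply Lemma 5 to $a_e=\alpha_e(t_0)$. These vectors include the unit vectors, so

$$\|y\|_\infty\le\|y\|_a\le2n\|y\|_\infty,\qquad|\varphi|\le2n\|\varphi\|_a.\tag{8}$$

**The new curve.** By statement 2 of Lemma 5, $\alpha_{EN}(t_0)$ has full row rank. Choose $H\subseteq N$ with $|H|=|E|$ which maximizes $|\det\alpha_{EH}(t_0)|$. By Cramer's rule, the entries of $\alpha_{EH}(t_0)^{-1}\alpha_{EN}(t_0)$ have absolute value at most 1. Statement 2 then yields

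$$\|\alpha_{EH}(t_0)^{-1}\|_\infty\le6n.$$

In particular, the constant matrix $T_{EH}$ is invertible. So there is a unique $v(t)\in V$ with

$$v_e(t)=-w_e(t)\quad(e\in E),\qquad v_i(t)=y_i^*\,w_i(t)\quad(i\in N\setminus H).$$

It is a fixed linear function of $w(t)$. Put $\tilde w=w+v$. Then $\tilde w\in\mathcal L^n$, $M\tilde w=Mw$ and $\tilde w_E=0$. The complement of $E$ has nullity $d-|E|$. It remains to prove $\tilde w\ge0$ on $Y'$.

Let $y_i(t)=v_i(t)/w_i(t)$ for $i\in N$, so that $\tilde w_f(t)=\rho_f^t(y(t))$. We have $y(t)=y^*$ outside $H$, and

$$\alpha_{EH}(t)\,\big(y_H(t)-y_H^*\big)=-\big(\alpha_{EN}(t)-\alpha_{EN}(t_0)\big)\,y^*.$$

The right-hand side has maximum norm at most $2n\epsilon$, and $\|\alpha_{EH}(t)^{-1}\|_\infty\le12n$. Hence $\|y(t)-y^*\|_\infty\le24n^2\epsilon$.

It follows that if $\psi^t$ is an affine function whose coefficients are bounded by 2 and vary by at most $\epsilon$ on $Y'$, then

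$$|\psi^t(y(t))-\psi^{t_0}(y^*)|\le51n^3\epsilon<\frac1{2000n^7}.\tag{9}$$

We consider the two alternatives in statement 3 of Lemma 5.

**Case (i)** $\ell_f(y^*)\ge1/4$. Applying (9) to $\rho_f^t/w_f(t)$, we get $\tilde w_f(t)>0$.

**Case (ii)** $\|\ell_f-\kappa\ell_e\|_a\le200n^5\ell_f(y^*)$ for some $e\in E$. Since $a_e^Ty^*=-1$ and $\|y^*\|_\infty\le2$, there is $k\in N$ with $|\alpha_{ek}(t_0)|\ge1/(2n)$. Put $\kappa'=\alpha_{fk}(t_0)/\alpha_{ek}(t_0)$.

The coefficient of $y_k$ in $\ell_f-\kappa\ell_e$ is $(\kappa'-\kappa)\alpha_{ek}(t_0)$. So $|\kappa'-\kappa|\le2n\,|\ell_f-\kappa\ell_e|$. Using $|\ell_e|\le2$ and (8), we obtain

$$|\ell_f-\kappa'\ell_e|\le(1+4n)\,|\ell_f-\kappa\ell_e|\le2000n^7\,\ell_f(y^*).$$

Let $\chi=\chi_{efk}$. Then $\chi^{t_0}=w_f(t_0)\,(\ell_f-\kappa'\ell_e)$. Because $\ell_e(y^*)=0$, the last inequality reads

$$|\chi^{t_0}|\le2000n^7\,\chi^{t_0}(y^*).$$

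Because $\tilde w_e=0$, we also have $\tilde w_f(t)=\chi^t(y(t))$. If $\chi^{t_0}=0$, then $\tilde w_f=0$ on $Y'$. Otherwise, applying (9) to $\chi^t/|\chi^t|$ gives $\tilde w_f(t)>0$. □

When $K=0$, we use a single min-ratio test.

**Lemma 7.** *There are at most $n^2$ functions in $\mathcal L$ with the following property. On any set where their signs are constant and $w$ is positive, the conclusion of Lemma 6 holds with nullity at most $d-1$.*

Proof: Take $v\in V$ having a negative component. Use the functions $w_e/|v_e|-w_f/|v_f|$ with $v_e,v_f<0$. On a set where their signs are constant, one index $e$ minimizes $w_e/|v_e|$ throughout. Put $\tilde w=w+(w_e/|v_e|)\,v$. □

**Proof of Theorem 2:** One *round* treats each piece of positive nullity as follows.

STEP 1 Divide the piece so that the support of $w$ is constant, and delete the other columns. Stop on each part where the nullity is zero.

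STEP 2 If $K\ge1$, divide further by Lemma 4 and by the signs of the test functions. Replace $w$ by the vector $\tilde w$ of Lemma 6.

STEP 3 If $K=0$, divide further and replace $w$ by Lemma 7.

A round multiplies the number of pieces by $(nZ)^{O(1)}$ in Case (I), and by $(nD)^{O(k)}$ in Case (II). The new vectors again lie in $\mathcal L^n$, so these factors do not grow from round to round.

Each round lowers the nullity by at least 1, so there are at most $d$ rounds. Suppose that the current nullity lies in $(s/2,s]$. By (3), a round also lowers it by at least a constant times $\min\{\sqrt s,\ s^2/(n\log^4n)\}$. The number of rounds spent in this range is therefore

$$O\Big(\min\Big\{s,\ \sqrt s+\frac{n\log^4n}{s}\Big\}\Big).$$

Summing over the powers of two $s\le2n$ gives $O(\sqrt n\log^2n)$. In Case (I), the conclusion extends by continuity to the closures of the intervals, and these cover $Y$. □

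## 7. The Number of Pivots

To apply Theorem 2 to $\langle P\rangle$, we need to count the zeros of sums of norms.

**Lemma 8.** *Let $r_1,\dots,r_q$ be polynomials of degree at most 2 which are positive in the interior of a compact interval. Then the span of $1,t,\sqrt{r_1},\dots,\sqrt{r_q}$ is $Z$-tame on this interval, with $Z=O((q+1)^8)$.*

Proof: Put $r_0=1$. Each spanning function is $r_i^{-1/2}$ times a polynomial of degree at most 2. Its derivative is $r_i^{-1/2}$ times a polynomial of degree at most 1. So, for $f,g$ in the span, both $f$ and $f'g-fg'$ are linear combinations of the functions $t^s(r_ir_j)^{-1/2}$ with $0\le s\le3$.

Choose a maximal linearly independent family $\phi_1,\dots,\phi_L$ among these functions. Then $L\le4(q+1)^2$. Let $W_l$ be the Wronskian of $\phi_1,\dots,\phi_l$. Linearly independent analytic functions have a Wronskian which is not identically zero [3].

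The $i$-th derivative of $t^sr^{-1/2}$, where $\deg r\le4$ and $s\le3$, is $r^{-1/2-i}$ times a polynomial of degree at most $3+3i$. Multiplying each column of $W_l$ by the corresponding $r^{\,l-1/2}$, we see that $W_l$ is a positive function times a polynomial of degree at most $4l^2$. Hence $W_1,\dots,W_L$ have at most $4L^3$ zeros in total.

On an open interval where none of them vanishes, a nontrivial combination of $\phi_1,\dots,\phi_L$ has at most $L-1$ zeros (Pólya [22]). The total number of its zeros is thus $O(L^4)$. □

We also use the theorem of Kalai and Kleitman [10]. It states that two vertices of a $d$-dimensional polyhedron with $s$ facets are joined by at most $s^{\log_2d+2}$ edges.

**Proof of Theorem 1:** Let $x(t)$, $u_{j0}(t)$ and $u_j(t)$, for $0\le t\le1$, run linearly from the first solution to the second. These points are feasible, because the feasible region is convex. Define

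$$w(t)=\Big(x(t),\ u_{10}(t)-\|u_1(t)\|,\ \dots,\ u_{q0}(t)-\|u_q(t)\|\Big).$$

Then $w(t)\ge0$ and $Mw(t)=h(u(t))$.

Cut $[0,1]$ at the values of $t$ where some $u_j(t)$ vanishes without being identically zero. This gives at most $q+1$ intervals. By Lemma 8, on each of them the components of $w$ lie in a $Z$-tame space with $Z=n^{O(1)}$.

By Theorem 2, there are points $0=t_0<\dots<t_L=1$, with $L=\exp(O(\sqrt n\log^3n))$, and curves $w^{(l)}$ with the following property. For $t\in[t_{l-1},t_l]$, we have $w^{(l)}(t)\in F(u(t))$, and $w^{(l)}$ is supported on a fixed set of linearly independent columns. Each arc $(w^{(l)}(t),u(t))$ is therefore one displacement.

At $t_l$, both $w^{(l)}(t_l)$ and $w^{(l+1)}(t_l)$ are vertices of $F(u(t_l))$. By [10], they are joined by $n^{O(\log n)}$ exchanges. In the same way, we join the two given solutions to $w^{(1)}(0)$ and $w^{(L)}(1)$. This proves the first statement.

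For the second statement, consider the polyhedron

$$\Big\{(x,t)\ :\ x\ge0,\ \ 0\le t\le1,\ \ Ax=b-\sum_j\big(u_{j0}(t)\,p_j+R_ju_j(t)\big)\Big\}.$$

By [10], it has a path of $n^{O(\log n)}$ edges from $t=0$ to $t=1$. Along an edge on which $t$ varies, $x$ is affine in $t$ and is supported on independent columns of $A$. The projections of these edges cover $[0,1]$.

On each of these intervals, use this $x$ in place of $x(t)$, and set $\sigma_j=0$ whenever $p_j=0$. The resulting curve is feasible, and its support has nullity at most $q'$. So Theorem 2 applies with $\omega\le q'$, and we conclude as before.

For the third statement, note that both given solutions are basic in the augmented dictionary. We repeat the proof of the first statement with the row $\bar c^T$ appended to $M$. The objective value then equals the affine function $\theta(t)$ during the displacements, and it is constant during the exchanges. □

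## 8. Concluding Remarks

We have shown that the basic solutions of every SOCP problem are joined by subexponentially many dictionary pivots, without any nondegeneracy assumption. The cones enter the proof only through convexity and Lemma 8. For example, the same proof applies to constraints $u_{j0}\ge g_j(u_j)$, where the $g_j$ are convex polynomials of degree $n^{O(1)}$.

The result falls short of what is known for LP in three respects.

First, the general bound is not quasi-polynomial. Lemma 5 gains about $d^2/n$ dimensions at most, and so gives nothing once $d$ is below $\sqrt n$. We do not know whether the exponent $\sqrt n$ can be lowered.

Second, a basic solution need not be an extreme point, because $u$ is free to be displaced. Our paths therefore need not lie in the one-skeleton of the feasible region. We have no subexponential bound for paths in that skeleton.

Third, the direction of the displacements is determined by the target solution. It is not a single column of the dictionary, as in most pivots of [15]. Finding a comparably short sequence from the current dictionary alone remains open.
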